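# A Short Stability Proof for Sensitivity-Based Distributed Model Predictive Control under Inexact Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pierer von Esch, Völz and Graichen showed that their sensitivity-based distributed model predictive control (DMPC) scheme is exponentially stable if the horizon is short enough and the optimization is accurate enough. We give a short proof in their setting: smooth neighbor-affine dynamics, compact convex input sets, quadratically bounded costs, solvable optimal control problems, and a control Lyapunov function as terminal cost. The proof rests on the fact that every iterate minimizes the central Hamiltonian pointwise. It uses neither convergence of the algorithm nor regularity of the optimal cost. For sufficiently short horizons, initial states in the terminal region and a bounded initial guess, it gives exponential decay for any number of iterations per sampling step, including one. A separate argument covers every horizon at which the iterates are bounded and converge linearly. There, a small stopping tolerance, or enough iterations together with a bound on the initial error, is required.

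## 1 Introduction

In cooperative DMPC, a network of agents solves a central optimal control problem (OCP) by an iterative distributed method. Every iteration requires communication, so the method is stopped early and the applied input is suboptimal. The stability theory of exact model predictive control (MPC) then no longer applies directly.

The usual remedy is to treat the suboptimal loop as a perturbation of the optimal one. Graichen and Kugi [2] did this for central MPC, and Bestler and Graichen [3] for a distributed scheme. Small-gain and Lyapunov arguments for the combined dynamics of plant and optimizer are given in [4, 5]. Results that allow a single iteration when the sampling time is short [5, 6] also rely on a convergent optimizer.

The closest work is that of Pierer von Esch, Völz and Graichen [1], whose stability theorems are the subject of this paper. They first prove linear convergence of a sensitivity-based algorithm for short horizons, in the spirit of [7]. They then estimate the distance between the actual and the optimal trajectory, expand the optimal cost to second order, and invoke the nominal MPC theorem. A further induction, based on Lipschitz dependence of the optimal solution on the initial state, treats a fixed number of iterations. Their recent asynchronous extension [8] also combines convergence of the optimizer with a perturbed decrease of the optimal cost.

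The present proof avoids this chain of estimates. The agents are coupled through their states only, so the local minimum principles together say that each iterate minimizes the *central* Hamiltonian, however far it is from the optimum. On a short horizon, the adjoint state is close to the gradient of the terminal cost. The applied input therefore nearly satisfies the control Lyapunov function (CLF) inequality. One elementary lemma and one induction turn this into stability for both stopping rules (Theorem 1). The link between short-horizon receding horizon control and pointwise CLF controllers is classical, see Primbs, Nevistić and Doyle [9]. Here it is applied to iterates that have not converged.

As in [1], the result holds below some maximal horizon. Our bound may be smaller than the horizon up to which the algorithm converges. So that no horizon is lost, Theorem 2 treats every horizon with bounded, linearly convergent iterates. Its proof is a shortened version of the perturbation argument of [1–3] and is not needed for Theorem 1. It works with the square root of the optimal cost, an idea taken from [5] (see also [10]), and proves the required Lipschitz continuity directly.

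Sections 2 and 3 recall the control problem and the algorithm. Section 4 contains the stability analysis, and Section 5 concludes. The lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for its essential supremum over $[0,T]$. Relations involving inputs or time derivatives hold almost everywhere. Symbols without an agent index denote stacked vectors, and the state of the plant is underlined.

## 2 Problem statement and central MPC

The setting is that of [1]. Each agent $i$ in a finite set $\mathcal V$ is influenced by the agents in $\mathcal N_i^\leftarrow$ and influences those in $\mathcal N_i^\rightarrow$. Its dynamics and integral cost are neighbor-affine,

$$
f_i=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i^\leftarrow}f_{ij}(x_i,x_j),\qquad
l_i=l_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i^\leftarrow}l_{ij}(x_i,x_j), \tag{1}
$$

and its terminal cost is $V_i(x_i)$. All these functions are twice continuously differentiable. Put $f=[f_i]_{i\in\mathcal V}$, $l=\sum_i l_i$ and $V=\sum_iV_i$. The plant is $\dot{\underline x}=f(\underline x,u)$ on $\mathbb R^n$, with $f(0,0)=0$. The input set $\mathbb U=\prod_i\mathbb U_i$ is compact and convex and has $0$ in its interior. With positive constants,

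$$
m_l(\|x\|^2+\|u\|^2)\le l(x,u)\le M_l(\|x\|^2+\|u\|^2),\qquad m_V\|x\|^2\le V(x)\le M_V\|x\|^2. \tag{2}
$$

In particular, $\nabla l$ and $\nabla V$ vanish at the origin. Solutions of the plant are bounded on $[0,T]$. As in the proofs of [1], this is understood uniformly over admissible inputs and compact sets of initial states.

At time $t_k=k\Delta t$, where $0<\Delta t<T$, the central OCP for the state $\xi=\underline x_k:=\underline x(t_k)$ is

$$
J^*(\xi)=\inf_{u\in L_\infty(0,T;\mathbb U)}J(u;\xi),\qquad J(u;\xi)=V(x(T))+\int_0^Tl(x,u)\,\mathrm d\tau, \tag{3}
$$

subject to $\dot x=f(x,u)$, $x(0)=\xi$. It has a unique solution $(x^*,u^*)$ for $\xi$ in an open set $\Gamma\ni0$. We write $\Gamma_\alpha=\{\xi\in\Gamma:J^*(\xi)\le\alpha\}$. State and adjoint state are combined into $z=(x,\lambda)$, and we set

$$
H(z,u)=l(x,u)+\lambda^{\mathrm T}f(x,u),\qquad \psi(x)=(x,\nabla V(x)). \tag{4}
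$$

Along any plant trajectory, $H(\psi(x),u)=\frac{\mathrm d}{\mathrm d\tau}V(x)+l(x,u)$. The CLF condition of [1] therefore reads as follows.

**Assumption 1.** For some $\beta>0$, the set $\Omega_\beta=\{x\in\Gamma:V(x)\le\beta\}$ is compact and

$$
\min_{v\in\mathbb U}H(\psi(x),v)\le0\qquad\text{for all }x\in\Omega_\beta. \tag{5}
$$

Only Section 4.3 uses the classical result on exact MPC [2, 11], which is also quoted in [1, 3] as Theorem 1. Let $\alpha=\beta(1+Tm_l/M_V)$, with $\Gamma_\alpha$ compact as in [1]. Under Assumption 1, every $\xi\in\Gamma_\alpha$ satisfies

$$
x^*(\Delta t)\in\Gamma_\alpha,\qquad J^*(x^*(\Delta t))\le J^*(\xi)-\int_0^{\Delta t}l(x^*,u^*)\,\mathrm d\tau. \tag{6}
$$

This is the level $\alpha$ of [3], whereas [1] prints $m_V$ in place of $M_V$. The proof of Theorem 2 applies to any compact level set on which (6) holds.

## 3 Sensitivity-based distributed solution

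### 3.1 Local problems and algorithm

In iteration $q$, given the previous iterate $\bar z=(\bar x,\bar\lambda)=z^{q-1}$, agent $i$ solves

$$
\begin{aligned}
\min_{u_i}\quad&V_i(x_i(T))+\int_0^T\Big(l_i(x_i,u_i,\bar x_{\mathcal N_i^\leftarrow})+\sum_{j\in\mathcal N_i^\rightarrow}g_{ji}^{\mathrm T}(x_i-\bar x_i)\Big)\mathrm d\tau\\
\text{s.t.}\quad&\dot x_i=f_i(x_i,u_i,\bar x_{\mathcal N_i^\leftarrow}),\quad x_i(0)=\xi_i,\quad u_i(\tau)\in\mathbb U_i,
\end{aligned} \tag{7}
$$

where the sensitivities are

$$
g_{ji}=\partial_{x_i}l_{ji}(\bar x_j,\bar x_i)+\partial_{x_i}f_{ji}(\bar x_j,\bar x_i)^{\mathrm T}\bar\lambda_j. \tag{8}
$$

The solutions and their adjoint states form $u^q$ and $z^q$. The algorithm stops at $q=q_k\ge1$ when $q=q_{\max}$ or when

$$
\|z_i^q-z_i^{q-1}\|_\infty\le d\,\|\xi_i\|\qquad\text{for all }i\in\mathcal V. \tag{9}
$$

Summing squares shows that (9) implies $\|z^q-z^{q-1}\|_\infty\le d\|\xi\|$. As in [1], we consider well-defined runs, in which the local OCPs have solutions and each $q_k$ is finite.

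The input $u^{q_k}$ is applied on $[0,\Delta t)$, and $z^{q_k}$ becomes the guess $z^0$ of the next MPC step. The first step starts from a continuous guess $z_{\mathrm{init}}$. The *standard initialization* is $z_{\mathrm{init}}\equiv\psi(\underline x_0)$.

Let $x_c$ be the response of the plant to $u^{q_k}$ on $[0,T]$, starting at $\xi$. Then $\underline x_{k+1}=x_c(\Delta t)$, and the optimization error of step $k$ is

$$
\Delta x_k=x_c-x^*. \tag{10}
$$

### 3.2 Optimality conditions of an iterate

Let $H_i$ be the Hamiltonian of (7), that is, its integrand plus $\lambda_i^{\mathrm T}f_i$. For a free end point, Pontryagin's minimum principle states that $u_i(\tau)$ minimizes $H_i$ over $\mathbb U_i$, where $\dot\lambda_i=-\partial_{x_i}H_i$ and $\lambda_i(T)=\nabla V_i(x_i(T))$.

By (1), the input $u_i$ enters both $H_i$ and $H$ only through the term $l_{ii}+\lambda_i^{\mathrm T}f_{ii}$. Since $\mathbb U$ is a product, every iterate $(z,u)=(z^q,u^q)$ satisfies

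$$
\dot z=F(z,u,\bar z),\qquad x(0)=\xi,\qquad\lambda(T)=\nabla V(x(T)), \tag{11a}
$$

$$
H(z(\tau),u(\tau))\le H(z(\tau),v)\qquad\text{for all }v\in\mathbb U. \tag{11b}
$$

Here $F$ stacks the local state and adjoint equations. It is continuously differentiable and independent of $T$, and its state component involves neither $\lambda$ nor $\bar\lambda$. The terms (8) supply exactly the coupling terms of $\partial_xH$, so

$$
F(z,u,z)=\big(f(x,u),-\partial_xH(z,u)\big),\qquad F(0,0,0)=0. \tag{12}
$$

By the minimum principle for (3), the central solution $(z^*,u^*)$ thus satisfies (11) with $\bar z=z^*$.

## 4 Stability analysis under inexact optimization

Theorems 2 and 3 of [1] concern horizons below some $T_{\max}$ and initial states in a level set $\Gamma_{\bar\alpha}$. They assert exponential stability together with exponential decay of the optimal cost and of the error (10). The first requires a small $d$. The second requires a large $q_{\max}$ and a bound on the initial error. Section 4.2 proves both at once, and Section 4.3 turns to longer horizons.

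### 4.1 Preliminaries

Fix any $R$ so large that

$$
\|\psi(x)\|\le\tfrac R2\sqrt{V(x)/\beta}\qquad\text{whenever }V(x)\le\beta. \tag{13}
$$

This is possible by (2), since $\psi$ is locally Lipschitz and $\psi(0)=0$. Let $\mathcal B\subset\mathbb R^{2n}$ be the closed ball of radius $R$ about the origin. For $z,\bar z\in\mathcal B$ and $u\in\mathbb U$, let $M$ bound $\|F\|$, and let $L$ be a common Lipschitz constant of $F$, $f$, $\nabla V$ and $\partial_zH$ in each argument. None of these constants depends on $T$.

Let $z,z'$ be Lipschitz curves in $\mathcal B$ that satisfy the boundary conditions of (11a) for the same $\xi$. Forward integration gives $\|x-x'\|_\infty\le T\|\dot z-\dot z'\|_\infty$. Backward integration gives $\|\lambda-\lambda'\|_\infty\le L\|x-x'\|_\infty+T\|\dot z-\dot z'\|_\infty$. Hence

$$
\|z-z'\|_\infty\le(2+L)\,T\,\|\dot z-\dot z'\|_\infty. \tag{14}
$$

The constant curve $\psi(\xi)$ satisfies these boundary conditions. Comparison with it yields the only lemma needed for Theorem 1.

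**Lemma 1.** *There are $T_1,C_1>0$ such that the following holds for all $T<T_1$, $s\in[0,1]$ and $\xi$ with $V(\xi)\le\beta s^2$. Let $(z,u)$ satisfy (11), where either $\|\bar z\|_\infty\le Rs$ or $\bar z=z$. Let $x_c$ be the response of the plant to $u$ from $\xi$, and let $v$ minimize $H(\psi(\xi),\cdot)$ over $\mathbb U$. Then*

$$
\|z-\psi(\xi)\|_\infty\le C_1Ts,\qquad\|\psi(x_c)-\psi(\xi)\|_\infty\le C_1Ts,\qquad\|u\|_\infty,\ \|v\|\le C_1s. \tag{15}
$$

*Proof.* See Appendix A. ∎

### 4.2 Stability for short horizons with either stopping rule

Put $\mu=m_l/M_V$, so that $l\ge\mu V$, and define

$$
\rho=\sqrt{\tfrac12\big(1+\mathrm e^{-\mu\Delta t}\big)}\in\big(\tfrac1{\sqrt2},1\big).
$$

**Theorem 1.** *Let Assumption 1 hold and let $R$ satisfy (13). There are $T_{\max},C,M_0>0$ with the following property. Let $T<T_{\max}$, $\underline x_0\in\Omega_\beta$ and $\|z_{\mathrm{init}}\|_\infty\le R$, and let the iteration numbers $q_k\ge1$ be arbitrary. Put*

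$$
s_k=\rho^k\max\Big\{\sqrt{V(\underline x_0)/\beta},\ \|z_{\mathrm{init}}\|_\infty/R\Big\}.
$$

*Then the closed loop remains in $\Omega_\beta$, and for all $k$ and $t\in[t_k,t_{k+1}]$,*

$$
V(\underline x(t))\le\beta s_k^2,\qquad J^*(\underline x_k)\le Cs_k^2,\qquad\|\Delta x_k\|_\infty\le CTs_k. \tag{16}
$$

*In particular, with the standard initialization the origin is exponentially stable:*

$$
\|\underline x(t)\|\le\sqrt{2M_V/m_V}\;\rho^{\,t/\Delta t}\,\|\underline x_0\|.
$$

*The set $\Omega_\beta$ contains $\Gamma_{\bar\alpha}$ for $\bar\alpha=\beta-M_0T>0$.*

*Proof.* Let $M_0>0$ bound $|\nabla V^{\mathrm T}f|$ on $\{V\le\beta\}\times\mathbb U$, and put $C_2=LC_1(R+C_1)$. Choose

$$
T_{\max}=\min\Big\{T_1,\ \frac R{5C_1},\ \frac{\mu\beta}{6C_2},\ \frac\beta{M_0}\Big\}. \tag{17}
$$

We show by induction that step $k$ starts with

$$
\xi\in\Omega_\beta,\qquad V(\xi)\le\beta s^2,\qquad\|z^0\|_\infty\le Rs, \tag{18}
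$$

where $\xi=\underline x_k$ and $s=s_k\le1$. For $k=0$ this follows from the definition of $s_0$. Assume it for some $k$.

*The iterates stay small.* If $\|z^{q-1}\|_\infty\le Rs$, then (13), (15) and (17) give

$$
\|z^q\|_\infty\le\tfrac12Rs+C_1Ts\le0.7\,Rs\le\rho Rs. \tag{19}
$$

Hence Lemma 1 and (19) apply to every iterate of this step. In particular, the next warm start is bounded by $Rs_{k+1}$.

*The terminal cost decays.* Let $(z,u)$ be the last iterate and let $v$ be as in Lemma 1. By (5), $H(\psi(\xi),v)\le0$. The points $z(\tau)$ and $\psi(x_c(\tau))$ lie within $C_1Ts$ of $\psi(\xi)$, so all three points have norm at most $Rs$. Since $\partial_zH(0,0)=0$, we have $\|\partial_zH\|\le L(R+C_1)s$ on the segments between them, for both inputs $u(\tau)$ and $v$. With (11b) in the middle step,

$$
\begin{aligned}
\tfrac{\mathrm d}{\mathrm d\tau}V(x_c)+l(x_c,u)=H(\psi(x_c),u)
&\le H(z,u)+2C_2Ts^2\\
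&\le H(z,v)+2C_2Ts^2\\
&\le H(\psi(\xi),v)+3C_2Ts^2\le\tfrac12\mu\beta s^2.
\end{aligned} \tag{20}
$$

Using $l\ge\mu V$ and integrating, we obtain

$$
V(x_c(\tau))\le\tfrac12\big(1+\mathrm e^{-\mu\tau}\big)\beta s^2,\qquad\tau\in[0,T].
$$

The set $\Omega_\beta$ is closed and relatively open in $\{V\le\beta\}$, so $x_c$ cannot leave it. Taking $\tau=\Delta t$ completes the induction, and the first bound in (16) follows.

*Optimal cost and error.* Lemma 1 also applies to the central solution. It gives $\|x^*-\xi\|_\infty\le C_1Ts$, $\|x^*\|_\infty\le Rs$ and $\|u^*\|_\infty\le C_1s$. Thus $J^*(\xi)\le Cs^2$ by (2), and $\|x_c-x^*\|_\infty\le2C_1Ts$. For the standard initialization, (13) gives $\beta s_0^2=V(\underline x_0)$. The stability estimate then follows from (2), (16) and $\rho^{-1}<\sqrt2$.

*The level set.* A trajectory that starts with $V>\beta$ ends with $V>\beta-M_0T$, because $V$ changes at rate at most $M_0$ in $\{V\le\beta\}$. Since $J^*(\xi)\ge V(x^*(T))$, it follows that $\Gamma_{\bar\alpha}\subset\Omega_\beta$. ∎

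Theorem 1 puts no condition on $d$ or $q_{\max}$, so it covers both stopping rules. The level $\bar\alpha$ tends to $\beta$ as $T\to0$. The level constructed in [1, Appendix D] is at most $\alpha Tm_l/M_V$ and tends to zero. The convergence proof in [1] confines the initial guess to a fixed compact set, which is accommodated here by the choice of $R$.

**Remark 1.** If the first MPC step ends by (9), the bounds are proportional to $\|\underline x_0\|$ (or its square) for every admissible initial guess. Regard $z^{q_0-1}$ as the initial guess and define $s_0$ accordingly. Then (9) and (19) give $\|z^{q_0-1}\|_\infty\le0.7Rs_0+d\|\underline x_0\|$, and hence

$$
s_0\le\max\big\{\sqrt{M_V/\beta},\ 4d/R\big\}\,\|\underline x_0\|.
$$

### 4.3 Stability for every horizon with convergent iterates

In [1], the horizon is restricted only to make the iterates bounded and linearly convergent. We first recover that convergence result from (14). We then prove stability for any horizon with these two properties.

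Write $e^q=\|z^q-z^*\|_\infty$. The next assumption is the Lipschitz hypothesis on the control law in [1, Assumption 3], in the form in which it is used in [1, Appendix B].

**Assumption 2.** For each $R$ there is $L_\kappa>0$, independent of $\xi$ and of sufficiently small $T$, such that

$$
\|u^q-u^*\|_\infty\le L_\kappa(e^q+e^{q-1}) \tag{21}
$$

whenever $z^q$, $z^{q-1}$ and $z^*$ take values in $\mathcal B$.

**Lemma 2.** *Let Assumption 2 hold, and let $\|\psi\|\le R/2$ on $\{V\le2\beta\}$. For every sufficiently small $T$, this set contains $\Gamma_\alpha$, and there is $p\in(0,1)$ such that*

$$
\|z^q\|_\infty\le R\quad(q\ge0),\qquad e^q\le p\,e^{q-1}\quad(q\ge1) \tag{22}
$$

*whenever $\xi\in\Gamma$, $V(\xi)\le2\beta$ and $\|z^0\|_\infty\le R$.*

*Proof.* See Appendix B. ∎

Under (22), criterion (9) is met after finitely many iterations if all $\xi_i\ne0$. If some $\xi_i=0$, the criterion demands exact equality and a finite $q_{\max}$ may be needed, here as in [1].

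From now on $T$ is fixed but arbitrary, and constants may depend on $T$ and $\Delta t$. Put $W=\sqrt{J^*}$. Let $\mathbb X$ be a closed ball about the origin, of radius at least $R$, that contains all plant trajectories on $[0,T]$ starting in $\Gamma_\alpha$.

**Lemma 3.** *Let Assumption 1 hold. There are $K,L_W,D>0$ and $\rho_0\in(0,1)$ such that, for all $\xi\in\Gamma_\alpha$ and $\eta\in\mathbb X$,*

$$
\|z^*\|_\infty\le KW(\xi)\le KL_W\|\xi\|,\qquad W(\eta)\le\rho_0W(\xi)+L_W\|\eta-x^*(\Delta t)\|. \tag{23}
$$

*If $\underline x_k\in\Gamma_\alpha$ and (22) holds in step $k$, then $\|\Delta x_k\|_\infty\le De^{q_k-1}$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let Assumption 1 hold, and let (22) hold with fixed $R$ and $p\in(0,1)$ in every MPC step that starts in $\Gamma_\alpha$. Let $\underline x_0\in\Gamma_\alpha$ and*

$$
0<d<\frac{(1-p)(1-\rho_0)}{KL_WD}. \tag{24}
$$

*Put $\varepsilon=Kd/(1-p)$ and $\sigma=\rho_0+L_WD\varepsilon<1$. Let $\delta=\|z^1-z^0\|_\infty$ in the first MPC step, and suppose that*

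$$
q_{\max}\ge1+\log_p\frac{\sigma\varepsilon}{\varepsilon+2K},\qquad\delta\le Kd\sqrt\alpha\;p^{1-q_{\max}}. \tag{25}
$$

*Each step may end either by (9) or at $q_{\max}$. If only (9) is used, set $q_{\max}=\infty$, which makes (25) void. Put*

$$
w_k=\sigma^k\max\big\{W(\underline x_0),\ p^{q_{\max}-1}\delta/(Kd)\big\}.
$$

*Then $\underline x_k\in\Gamma_\alpha$ for all $k$, and for $t\in[t_k,t_{k+1}]$,*

$$
J^*(\underline x_k)\le w_k^2,\qquad\|\Delta x_k\|_\infty\le D\varepsilon w_k,\qquad\|\underline x(t)\|\le(K+D\varepsilon)w_k. \tag{26}
$$

*If $q_{\max}=\infty$ or the standard initialization is used, then $w_0\le C\|\underline x_0\|$ for a constant $C$, so the origin is exponentially stable.*

*Proof.* By (22) and the triangle inequality,

$$
(1-p)\,e^{q-1}\le\|z^q-z^{q-1}\|_\infty. \tag{27}
$$

By (25), $w_k\le\sqrt\alpha$. We show by induction that step $k$ starts with

$$
\underline x_k\in\Gamma_\alpha,\qquad W(\underline x_k)\le w_k,\qquad p^{q_{\max}-1}e^0\le\varepsilon w_k.
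$$

For $k=0$, use (27) with $q=1$.

Under the induction hypothesis, $e^{q_k-1}\le\varepsilon w_k$. If the step ends at $q_{\max}$, this follows from (22). If it ends by (9), it follows from (27) and $\|\underline x_k\|\le\|z^*\|_\infty\le Kw_k$. Lemma 3 now gives (26).

By (23), $W\le\sigma w_k=w_{k+1}$ on the segment from $x^*(\Delta t)$ to $\underline x_{k+1}$. The set $\Gamma_\alpha$ is closed and relatively open in $\{J^*\le\alpha\}$, and it contains $x^*(\Delta t)$ by (6). It therefore contains the whole segment.

The next warm start has norm at most $(K+\varepsilon)w_k$, and the next central solution has norm at most $Kw_k$. So the next initial error is at most $(\varepsilon+2K)w_k$. By (25), its product with $p^{q_{\max}-1}$ is at most $\varepsilon w_{k+1}$. This completes the induction.

The last claim follows from (23). For the standard initialization, use also

$$
\delta\le2e^0\le2\|\psi(\underline x_0)\|+2KL_W\|\underline x_0\|.\qquad∎
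$$

**Remark 2.** Squaring the last inequality of (23) gives the cost estimate of [1, Lemma 3] with $a=1-\rho_0^2$, $b=2\rho_0L_W$ and $c=L_W^2$. With $m_J=K^{-2}$ and the error constant $D'=D/(1-p)$, the bound in (24) equals

$$
\frac{\sqrt{m_J}}{2cD'}\Big(\sqrt{b^2+4ac}-b\Big).
$$

This is the threshold of [1, Theorem 2], evaluated at our constants. Likewise, (25) has the form of the conditions in [1, Theorem 3]. Theorem 2 holds on all of $\Gamma_\alpha$ and does not require $J^*$ to be differentiable.

## 5 Conclusion

For sufficiently short horizons, stability of sensitivity-based DMPC on the terminal region follows from the minimum principle and the CLF inequality. Every iterate minimizes the central Hamiltonian, so one iteration per sampling step is enough. For any other horizon at which the iterates are bounded and converge linearly, conditions of the form given in [1] suffice. Neither argument uses differentiability of the optimal cost or Lipschitz dependence of the optimal solution on the initial state.

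## Appendix A: Proof of Lemma 1

Here $C$ denotes constants that depend only on $L$, $R$, $m_l$ and $M_l$. Let $T\le1$ and $(2+L)MT<R/2$.

We first show that $z$ stays in $\mathcal B$. This uses only that $\|\psi(\xi)\|\le R/2$ and that $\|\bar z\|_\infty\le R$ or $\bar z=z$. The states $x$ and $x_c$ move with speed at most $M$ while their norm is at most $R$. They therefore stay within $MT$ of $\xi$, and $\lambda(T)$ lies within $LMT$ of $\nabla V(\xi)$. Backward from $T$, the adjoint state moves with speed at most $M$ as long as $z\in\mathcal B$. During that time $\|z-\psi(\xi)\|\le(2+L)MT<R/2$, so $z$ never reaches the boundary of $\mathcal B$.

Next, let $v'$ minimize $H(\zeta,\cdot)$ over $\mathbb U$ for some $\zeta=(y,\nu)\in\mathcal B$. Comparison with the input $0$ gives

$$
m_l\|v'\|^2\le l(y,v')\le l(y,0)+\nu^{\mathrm T}\big(f(y,0)-f(y,v')\big)\le M_l\|\zeta\|^2+L\|\zeta\|\,\|v'\|.
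$$

Hence $\|v'\|\le C\|\zeta\|$. By (11b), this yields $\|u\|_\infty\le C\|z\|_\infty$. Since $\|\psi(\xi)\|\le Rs/2$, it also yields $\|v\|\le Cs$.

As $F(0,0,0)=0$, both cases of the lemma give

$$
\|\dot z\|_\infty\le L\big(\|z\|_\infty+\|u\|_\infty+\|\bar z\|_\infty\big)\le C\big(\|z-\psi(\xi)\|_\infty+s\big).
$$

Apply (14) with $z'\equiv\psi(\xi)$ to obtain

$$
\|z-\psi(\xi)\|_\infty\le CT\big(\|z-\psi(\xi)\|_\infty+s\big).
$$

For $CT\le\frac12$, this proves the first bound in (15), and with it $\|u\|_\infty\le Cs$. Finally,

$$
\|x_c-\xi\|_\infty\le LT\big(\|x_c-\xi\|_\infty+\|\xi\|+\|u\|_\infty\big).
$$

For $LT\le\frac12$, it follows that $\|\psi(x_c)-\psi(\xi)\|_\infty\le(1+L)\|x_c-\xi\|_\infty\le CTs$. ∎

## Appendix B: Proof of Lemma 2

The last step in the proof of Theorem 1, with $2\beta$ in place of $\beta$, shows that $V(\xi)>2\beta$ implies $J^*(\xi)\ge2\beta-CT$, with $C$ independent of $T$. For small $T$ this exceeds $\alpha$, which proves the inclusion.

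By the first step of Appendix A, the central solution and all iterates stay in $\mathcal B$. Applying (14) to $z^q$ and $z^*$ and using (21) gives

$$
e^q\le(2+L)TL\big(e^q+\|u^q-u^*\|_\infty+e^{q-1}\big)\le\theta\,(e^q+e^{q-1}),
$$

where $\theta=(2+L)L(1+L_\kappa)T$. For $\theta<\frac12$, take $p=\theta/(1-\theta)$. ∎

## Appendix C: Proof of Lemma 3

Here $C$ may depend on $T$, $\Delta t$ and $\mathbb X$, but not on $\xi$ or the input.

*$W$ is Lipschitz on $\mathbb X$.* On the product of a ball about the origin with $\mathbb U$, we have $\|\nabla l\|\le C\|(x,u)\|\le C\sqrt l$ by (2). So $\sqrt l$ is Lipschitz there, and the same argument applies to $\sqrt V$. The number $\sqrt{J(u;\xi)}$ is the norm of the pair

$$
\big(\sqrt{V(x(T))},\ \sqrt{l(x,u)}\big)\in\mathbb R\times L_2(0,T).
$$

By Gronwall's inequality, $x$ depends Lipschitz continuously on $\xi\in\mathbb X$, uniformly in $u$. The functions $\sqrt{J(u;\cdot)}$ thus share a Lipschitz constant $L_W$, which passes to their infimum $W$. Since $W(0)=0$, we have $W(\xi)\le L_W\|\xi\|$.

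*Proof of (23).* Along the central solution, both $\|x^*\|^2$ and $\big|\frac{\mathrm d}{\mathrm d\tau}\|x^*\|^2\big|$ are at most $C\,l(x^*,u^*)$, by (2) and $f(0,0)=0$. A function is bounded by its mean plus its total variation, so

$$
\max_{[0,t]}\|x^*\|^2\le C\int_0^tl(x^*,u^*)\,\mathrm d\tau\qquad\text{for }t\in\{\Delta t,T\}.
$$

For $t=\Delta t$, this shows that the integral in (6) is at least $\|\xi\|^2/C\ge W(\xi)^2/(CL_W^2)$. Hence $W(x^*(\Delta t))\le\rho_0W(\xi)$ for some $\rho_0\in(0,1)$. Together with the Lipschitz property, this proves the last inequality of (23).

For $t=T$, we obtain $\|x^*\|_\infty\le CW(\xi)$. The adjoint equation is linear with bounded coefficients. Its terminal value has norm at most $CW(\xi)$. Its forcing term satisfies

$$
\int_0^T\|\partial_xl\|\,\mathrm d\tau\le C\int_0^T\sqrt l\,\mathrm d\tau\le C\sqrt T\,W(\xi).
$$

Thus $\|z^*\|_\infty\le KW(\xi)$.

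*The error bound.* Let $q=q_k$. The curves $x_c$ and $x^q$ have the same initial value and the same input. By (11a), (12) and (22),

$$
\|\dot x^q-f(x^q,u^q)\|\le C\|x^q-x^{q-1}\|_\infty\le2Ce^{q-1}.
$$

Gronwall's inequality gives $\|x_c-x^q\|_\infty\le Ce^{q-1}$. Adding $\|x^q-x^*\|_\infty\le e^{q-1}$ yields $\|\Delta x_k\|_\infty\le De^{q-1}$. ∎
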